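\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newcommand{\w}{\mathbf{w}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sketch}{\noindent\textbf{\textit{Proof sketch:}} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Fourier Imaging with Untrained Network Priors:\\ The Seed Sets the Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrained deep decoder is an image prior built from a fixed random seed. Its recovery guarantees rely on Gaussian measurements and do not use the randomness of the seed. We ask whether the seed can take the place of a random measurement matrix. We show that any fixed restricted isometry, supplemented with measurements of the periodic part of the image, embeds the whole range of the decoder with high probability over the seed. The required order is, up to logarithms, the number of weights times the upsampling factor. For Fourier measurements we prove that this product is also necessary, whatever the sampling pattern. Thus, for a decoder of width $k\ge18$ whose seed has $d_1$ pixels, the fraction of Fourier coefficients needed for uniform stable recovery is $\min\{1,k^2/d_1\}$ up to logarithms, at every depth. In particular, there are decoders with $O(\log d)$ weights whose $d$-pixel outputs require $\Omega(d)$ Fourier measurements, although polylogarithmically many Gaussian measurements suffice.
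\end{abstract}

\section{Introduction}

\subsection{Motivation}

Neural networks can regularize inverse imaging problems without any training data \cite{DIP,DD}. One draws a random seed, keeps it fixed, and fits the weights to the measurements of a single image. The deep decoder \cite{DD} does this with fewer weights than pixels, so its range $\S$ is a low-dimensional set.

Jagatap and Hegde \cite{JH} turned this under-parameterization into a recovery guarantee. For a two-layer decoder with widths $k_1,k_2$ and $d$ output pixels, they showed that a Gaussian matrix with $O(k_1k_2\log d)$ rows satisfies a restricted eigenvalue condition (REC) on $\S$. They used this condition to analyze a projected gradient method, Net-PGD.

Their model contains two random objects, the matrix and the seed, and their REC argument uses only the first. In applications the situation is reversed. The user is free to randomize the seed, while the instrument dictates the matrix. In magnetic resonance imaging (MRI), where untrained networks work well \cite{Heckel,DH}, the rows are Fourier modes.

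This leads to our question: \emph{can the randomness of the seed replace that of the matrix, and at what cost in measurements?} The answer is not evident. The output of the decoder is neither Gaussian nor invariant under sign flips. Moreover, the REC concerns all weights, including those chosen after the seed so as to cancel its randomness.

\subsection{Our contributions}

Suppose that the seed has $d_1$ pixels and the decoder has $L$ layers and $p$ weights. Let $R=d/d_1$ be the total upsampling factor. We find that the seed can replace the randomness of the matrix at the cost of a factor $R$, and that Fourier measurements cannot avoid this cost.
\begin{itemize}
\item We prove that a fixed matrix satisfies the REC on $\S-\S$, with high probability over the seed, if it is nearly isometric on periodic images and on images supported on $O(pL\log(pd))$ blocks of $R$ pixels (Theorem \ref{thm:upper}). Hence Net-PGD converges linearly from $pR$ Fourier measurements, up to logarithms. For two layers there is a converse, so the REC of \cite{JH} is essentially the classical restricted isometry property (Proposition \ref{prop:two}).

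\item We prove that every Fourier design satisfying the REC with fixed constants has $\Omega(\min\{k_1k_2,d_1\}R)$ rows, once the widths exceed a small constant (Theorem \ref{thm:lower}). The frequencies may be off the grid, weighted, and chosen with knowledge of the seed.

\item For small seeds we show that even noiseless uniqueness fails on the Cartesian grid. With a $16\times16$ seed and $64$ channels, the default sizes in \cite{DD}, it requires more than three quarters of the samples that determine an \emph{arbitrary} image in the range of the last upsampling operator (Theorem \ref{thm:tones}).
\end{itemize}
For equal widths $k\ge18$, let $n^*$ be the least number of Fourier measurements that gives the REC on $\S-\S$ with constants $1\pm\frac19$. With high probability over the seed, our results give
\begin{equation}\label{eq:main}
c\,\min\Big\{1,\frac{k^2}{d_1}\Big\}\;\le\;\frac{n^*}{d}\;\le\;C\,\min\Big\{1,\frac{k^2\log^7d}{d_1}\Big\}.
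\end{equation}
For Gaussian measurements the rate $k^2/d$ suffices, up to logarithms. For Fourier measurements, the decoder must therefore be under-parameterized relative to its \emph{seed}. Being under-parameterized relative to the image is not enough.

\subsection{Prior work}

The REC for generative priors goes back to Bora et al.\ \cite{Bora}. For untrained decoders, \cite{JH} and Heckel \cite{Heckel} give Gaussian guarantees in terms of the number of weights, the latter at any depth. Heckel and Soltanolkotabi \cite{HS} analyze gradient descent for over-parameterized generators and smooth signals. See \cite{Survey} for a survey. We know of no earlier upper or lower bound of the form \eqref{eq:main}.

Berk et al.\ \cite{Berk} treat subsampled unitary measurements for generators with fixed weights, and Adcock, Cardenas and Dexter \cite{ACD} treat general model classes. These coherence bounds multiply a coherence parameter by a complexity term. Both factors are at least of order $k_1k_2$ for an under-parameterized two-layer decoder, so the result is quadratic where ours is linear. Fixed matrices have been handled when the signal model ends in a dense random matrix \cite{KR,NP}, which a decoder does not. Najaf and Ongie \cite{NO} study low-pass Fourier samples of shallow coordinate networks, which have neither a seed nor upsampling.

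Our upper bound builds on Krahmer and Ward \cite{KW}, who showed that a restricted isometry with random column signs is a Johnson--Lindenstrauss embedding; see also \cite{ORS}. We prove a version for random permutations, with no signs, by reducing it to their estimate. Permutations were used to scramble structured measurements in \cite{Do}. Heckel and Hand \cite[Section 6.2]{DD} noted that a decoder without upsampling commutes with permutations of the pixels. Upsampling breaks this symmetry, and we show that enough of it survives. Our covering bound uses the counting method of \cite{BMM}.

Our lower bounds use a Baum-type memorization construction \cite{Baum,BELM} and the fact that level-dependent subdivision can generate sinusoids \cite{DLL}. That depth produces oscillation is familiar from \cite{Telgarsky}. The new step is to run such subdivision schemes exactly inside a decoder of constant width, with no biases and no coordinate input. We finish with a trace argument in the spirit of Landau \cite{Landau}.

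\section{Notation}

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L_s}=(\E|X|^s)^{1/s}$. The ReLU is $\sigma$, and $\circ$ is the entrywise product. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Images are real and measurements may be complex. A matrix has the \emph{restricted isometry property} (RIP) of order $s$ and level $\delta$ if $|\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $s$-sparse $x$.

\section{Problem setup}

\subsection{Deep decoder priors}

We use the architecture of \cite[Eq.\ (3)]{JH} with bilinear upsampling and periodic boundaries. For $\lambda\in\R$ and a periodic sequence $u$, put
\[
(U_\lambda u)_{2j}=u_j,\qquad (U_\lambda u)_{2j+1}=\lambda\,\frac{u_j+u_{j+1}}2 .
\]
Bilinear upsampling is $U=U_1\otimes U_1$, on a grid of any size. It satisfies
\begin{equation}\label{eq:U}
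\|u\|^2\le\|Uu\|^2\le4\|u\|^2 .
\end{equation}
The seed $Z_1\in\R^{d_1\times k_1}$ has one row $z_i$ for each site $i\in\Z_m^2$, where $d_1=m^2$ and $4$ divides $m$. Let $L\ge2$, $k_{L+1}=1$, and $\w=(W_1,\dots,W_L)$ with $W_l\in\R^{k_l\times k_{l+1}}$. The decoder is
\[
Z_{l+1}=U\sigma(Z_lW_l)\quad(1\le l<L),\qquad G(\w;Z_1)=Z_LW_L .
\]
It has $p=\sum_lk_lk_{l+1}$ weights. Its output lives on $\Z_{mq}^2$ with $q=2^{L-1}$, so $R=q^2$ and $d=Rd_1$.

\begin{definition}
The prior is $\S=\{G(\w;Z_1):\w\text{ arbitrary}\}$, and its difference set is $\S'=\S-\S\supseteq\S$.
\end{definition}

The rows $z_i$ are independent and identically distributed with a density, for example uniform on a cube as in \cite{JH}. Our upper bounds do not use the density. Our lower bounds hold for every seed in \emph{general position}, meaning that any $k_1$ or fewer rows are linearly independent. This is almost surely the case.

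\subsection{Observation models and assumptions}

\begin{definition}[\cite{JH}]
A matrix $A$ satisfies the $(\mathcal X,\gamma,\beta)$-REC if $\gamma\|x\|^2\le\|Ax\|^2\le\beta\|x\|^2$ for all $x\in\mathcal X$.
\end{definition}

\begin{definition}
A \emph{Fourier design} with $n$ rows is a map
\[
(Ax)_j=D_j\,\hat x(\theta_j),\qquad \hat x(\theta)=\sum_{t\in\{0,\dots,mq-1\}^2}x_t\,e^{-\mathrm i\langle\theta,t\rangle},\qquad j=1,\dots,n,
\]
with arbitrary weights $D_j\in\mathbb C$ and frequencies $\theta_j\in\R^2$. It is \emph{Cartesian} if every $\theta_j$ lies in $\frac{2\pi}{mq}\Z^2$.
\end{definition}

The \emph{cell} of a site $i$ is the block of $R$ pixels $qi+\{0,\dots,q-1\}^2$. Let $\Sigma_s$ be the set of images supported on at most $s$ cells. Let $\mathcal P$ be the space of images with period $4q$ in both directions. It has dimension $16R$, and we write $P$ for the orthogonal projection onto it.

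\begin{definition}
Put $M_A(u,v)=\operatorname{Re}\langle Au,Av\rangle-\langle u,v\rangle$. The matrix $A$ is \emph{$(s,\delta)$-admissible} if $|M_A(u,v)|\le\delta\|u\|\|v\|$ for all $u,v\in\Sigma_s\cup\mathcal P$.
\end{definition}

Admissibility does not involve the seed or the weights. By polarization, it follows from the $(\Sigma_{2s}+\mathcal P,1-\delta,1+\delta)$-REC. The following lemma will connect it to the decoder.

\begin{lemma}\label{lem:perm}
Let $E$ be a Euclidean space, $M$ a symmetric bilinear form on $E^N$, and $s\ge2$ an integer. Call a vector in $E^N$ \emph{simple} if at most $2s$ of its $N$ blocks are nonzero, or if all its blocks are equal. Suppose that $|M(u,v)|\le\delta\|u\|\|v\|$ for all simple $u,v$. If $\pi$ is a uniformly random permutation of the blocks, then for every $x\in E^N$,
\[
\|M(\pi x,\pi x)\|_{L_s}\le C\delta\|x\|^2 .
\]
\end{lemma}

\sketch A vector whose blocks sum to zero is an average of vectors that are antisymmetric along a matching. On such a vector, swapping a matched pair acts as a sign flip. The permutation thus supplies the signs required in \cite{KW}. Complete proofs of this and all later statements are in Appendix \ref{sec:proofs}.

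\section{Compressive sensing with a fixed measurement matrix}

\begin{theorem}\label{thm:upper}
Let $0<\alpha<1$, and let $s\ge CpL\log(pd)$ be an integer. Let $A$ be a fixed $(4s,c\alpha)$-admissible matrix. With probability at least $1-e^{-s/2}$ over the seed, $A$ satisfies the $(\S',1-\alpha,1+\alpha)$-REC.
\end{theorem}

\sketch Adjacent cells share seed rows, so the cells are not exchangeable. Color the cells by their position modulo $4$. For any \emph{two} colors, the seed can be cut into $4\times4$ windows, each of which determines one cell of each color. Permuting the windows permutes these pairs of cells, for all weights at once. A quadratic form involves only two colors at a time, so Lemma \ref{lem:perm} and a covering argument apply.

\begin{corollary}\label{cor:fourier}
Let $\alpha$ and $s$ be as in Theorem \ref{thm:upper}.
\begin{enumerate}
\item[(a)] Let $A_0$ be any fixed matrix with the RIP of order $8sR$ and level $c\alpha$. Let the $16R$ rows of $A_1$ form an orthonormal basis of $\mathcal P$ or of its complexification. Then the conclusion of Theorem \ref{thm:upper} holds for $Ax=(A_1x,\,A_0(x-Px))$.
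\item[(b)] There is a random Cartesian Fourier design, independent of the seed, with
\[
n\le C\alpha^{-2}R\,pL\log(pd)\log^4d
\]
rows, that satisfies the $(\S',1-\alpha,1+\alpha)$-REC with probability at least $1-2/d$.
\end{enumerate}
\end{corollary}

The design in (b) consists of a fixed lattice of $16R$ frequencies together with uniformly random ones. For the two-layer decoder analyzed in \cite{JH}, we have $R=4$ and $p\le2k_1k_2$. In that case a sparse isometry condition is necessary as well. Put $\mathcal T_s=\{Uu:u\in\R^{d_1}\text{ is $s$-sparse}\}$.

\begin{proposition}\label{prop:two}
Let $L=2$ and $0<\alpha<1$.
\begin{enumerate}
\item[(a)] Let $s\ge Cp\log(pd)$ be an integer. A fixed matrix with the $(\mathcal T_{4s}+\R\mathbf 1,1-c\alpha,1+c\alpha)$-REC has the $(\S',1-\alpha,1+\alpha)$-REC with probability at least $1-e^{-s/2}$.
\item[(b)] For a seed in general position, the $(\S,\gamma,\beta)$-REC implies the $(\mathcal T_{s'},\gamma,\beta)$-REC with $s'=(k_1-1)\lfloor k_2/4\rfloor$.
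\end{enumerate}
\end{proposition}

Recovery now follows from the standard analysis of projected gradient descent \cite{Blumensath,JH}. As in \cite{JH}, we assume that the projection step can be carried out. We make no claim about its cost.

\begin{algorithm}[ht]
\caption{Net-PGD \cite{JH}, with complex measurements.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y$, $A$, $Z_1$, $\eta$, $T$, and any $x^0\in\S$
\FOR{$t=0,\dots,T-1$}
\STATE $v^t\leftarrow x^t-\eta\operatorname{Re}A^*(Ax^t-y)$
\STATE $x^{t+1}\leftarrow$ projection of $v^t$ onto $\S$
\ENDFOR
\STATE \textbf{Output:} $x^T$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:pgd}
Suppose that $A$ satisfies the $(\S',\frac89,\frac{10}9)$-REC, as provided by Corollary \ref{cor:fourier}. Let $y=Ax^*+\xi$ with $x^*\in\S$. Run Algorithm \ref{alg} with $\eta=\frac9{10}$, and suppose that Step 4 returns $x^{t+1}\in\S$ with $\|x^{t+1}-v^t\|\le\|x^*-v^t\|$. Then
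\[
\|x^T-x^*\|\le2^{1-T}\|x^0-x^*\|+5\|\xi\|.
\]
\end{corollary}

\section{Lower bounds for Fourier measurements under a decoder prior}

Each extra layer multiplies $R$ by four, so for deep decoders $R$ dominates the bound in Corollary \ref{cor:fourier}. We now show that it cannot be removed. Throughout this section the seed is in general position, and
\[
Q=q/2,\qquad s_0=(k_1-1)\lfloor k_2/12\rfloor .
\]
A \emph{cascade} is a product $V=V_{L-2}\cdots V_1$ with $V_l=U_{\lambda_l}\otimes U_{\mu_l}$ and arbitrary real $\lambda_l,\mu_l$. It maps $\Z_m^2$-indexed vectors to $\Z_{mQ}^2$-indexed vectors, and is the identity if $L=2$.

\begin{lemma}\label{lem:cascade}
Let $J\subseteq\Z_m^2$ satisfy $|J+\{-1,0,1\}^2|\le s_0$, and suppose that $k_l\ge9(K+1)$ for $3\le l\le L$. If $u$ is supported on $J$ and $V$ is a linear combination of $K$ cascades, then $UVu\in\S$.
\end{lemma}

\sketch The first layer memorizes $u$, a constant channel, and a channel that records the parities of the coordinates near $J$. After upsampling, the parity channel reveals which pixels are new. The next layer rescales those pixels and recomputes the parities on the finer grid.

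\begin{theorem}\label{thm:lower}
Let $a\ge1$ be odd. Suppose that $s_0\ge9$ and $k_l\ge9(a^2+1)$ for $3\le l\le L$. If a Fourier design with $n$ rows satisfies the $(\S,\gamma,\beta)$-REC with $0<\gamma\le\beta$, then
\[
n\;\ge\;\frac{c}{a^2}\Big(\frac\gamma\beta\Big)^{2/(2a-1)}\min\{k_1k_2,\,d_1\}\;R .
\]
The same holds if the upper inequality of the REC is replaced by the normalization $\sum_j|D_j|^2\le\beta$.
\end{theorem}

\sketch By Lemma \ref{lem:cascade}, $\S$ contains $R/4$ subspaces, each of dimension about $\min\{k_1k_2,d_1\}$. Each is spanned by translates of one windowed cosine, and different subspaces occupy different frequency bands. A Fourier measurement has substantial correlation with only a few of them, so most bands need their own measurements.

\medskip
The case $a=1$ requires only width $18$. If the widths allow $a\asymp\log(e\beta/\gamma)$, then tolerating a condition number $\beta/\gamma$ reduces the bound by a factor of only $O(\log^2(e\beta/\gamma))$. For small seeds there is an obstruction with no dependence on the condition number.

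\begin{theorem}\label{thm:tones}
Suppose that $d_1\le s_0$ and $k_l\ge18$ for $3\le l\le L$. Every Cartesian Fourier design with
\[
n<\Big(1-\frac2m\Big)^2\,\frac d8
\]
rows annihilates a nonzero image in $\S$. On the other hand, some Cartesian design with $d/8+2$ rows is injective on the entire range of the last upsampling operator, which contains $\S$.
\end{theorem}

\sketch The first layer can now memorize the whole seed grid. Cascades then produce exact sinusoids at most frequencies, and each sinusoid needs its own measurement.

\medskip
For example, take $m=16$ and $k_1=\dots=k_L=64$. Then $s_0=315\ge256$, and the decoder has $O(\log d)$ weights. Uniqueness nevertheless requires at least $49d/512$ Cartesian samples, at every depth.

\appendix

\section{Discussion on sample complexity}

\textit{Derivation of \eqref{eq:main}.} The lower bound is Theorem \ref{thm:lower} with $a=1$. If $k^2\le d_1$, the upper bound is Corollary \ref{cor:fourier}(b), since $p\le Lk^2$ and $L\le C\log d$. Otherwise one takes the full Fourier transform. We do not determine the exact power of the logarithm.

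\smallskip
\textit{Other measurement models.} Lemma \ref{lem:net} below and the usual union bound show that $O(pL\log(pd))$ Gaussian rows give the REC on $\S'$ with fixed constants, in line with \cite{JH,Heckel}. By \cite{KW} and the same net, Fourier samples achieve this count up to logarithms if the image is first multiplied by random signs. A single random mask therefore removes the factor $R$. By Theorem \ref{thm:lower}, no choice of sampling density or trajectory does.

\smallskip
\textit{Other algorithms.} Normalize a design to have unit columns, so that $\sum_j|D_j|^2=1$. Suppose some reconstruction map has error at most $\Lambda\|\xi\|$ on input $Ax+\xi$, for all $x\in\S$ and all $\xi$, where $\Lambda\ge1$. The data $Ax$ are both a noiseless measurement of $x$ and a noisy measurement of $0$. Hence $\|x\|\le\Lambda\|Ax\|$, and Theorem \ref{thm:lower} applies with $\gamma/\beta=\Lambda^{-2}$. The same reasoning applies to the magnitudes $|Ax|$, so the lower bound also holds for Fourier phase retrieval.

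\smallskip
\textit{Scope.} Like the theory in \cite{JH}, our model has unconstrained weights and omits channel normalization and the output sigmoid. We treat single-coil measurements and the upsampling operator defined in Section 3.1. The lower bounds are worst-case over $\S$, so they do not contradict good reconstructions of natural images. They show that, in this model, counting weights cannot account for such reconstructions. An explanation must use more about the images or the optimizer, as \cite{HS} does.

\section{Proofs and supporting lemmas}\label{sec:proofs}

We use three known results.
\begin{enumerate}
\item[(F1)] \emph{Khintchine and Hanson--Wright inequalities} \cite{FR,RV}. Let $\epsilon,\epsilon'$ be independent vectors of independent uniform signs, and let $s\ge2$. For a vector $b$ and a matrix $X$,
\[
\|\langle\epsilon,b\rangle\|_{L_s}\le\sqrt s\,\|b\|,\qquad \|\epsilon^\top X\epsilon'\|_{L_s}\le C(\sqrt s\,\|X\|_F+s\|X\|).
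\]
\item[(F2)] \emph{Warren's bound}, in the version of \cite{GJ} that allows zeros. Any $N\ge1$ real polynomials of degree at most $D\ge1$ in $v$ variables realize at most $(8eDN)^v$ sign vectors in $\{-1,0,1\}^N$.
\item[(F3)] \emph{Fourier RIP} \cite[Theorem 12.31]{FR}. Draw $n_0\ge C\delta^{-2}s\log^4d$ rows independently and uniformly from a $d\times d$ unitary matrix whose entries have modulus $d^{-1/2}$, and multiply them by $\sqrt{d/n_0}$. The result has the RIP of order $s$ and level $\delta$ with probability at least $1-d^{-\log^3d}$.
\end{enumerate}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:perm}]
\emph{Step 1: random signs.} This step is the argument of \cite{KW} in block form. Let $u=\sum_eu_e$, where the $u_e$ occupy disjoint sets of at most two blocks, and put $u^\epsilon=\sum_e\epsilon_eu_e$. Define $v=\sum_fv_f$ and $v^{\epsilon'}$ likewise. We claim that, for every simple $y$,
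\begin{equation}\label{eq:signs}
\|M(u^\epsilon,y)\|_{L_s}\le2\delta\|u\|\|y\|,\qquad \|M(u^\epsilon,v^{\epsilon'})\|_{L_s}\le C\delta\|u\|\|v\| .
\end{equation}
Order the $u_e$ by decreasing norm. Split them into consecutive groups $I_0,I_1,\dots$ of size $s$, the last possibly smaller, and let $a_t=\max_{e\in I_t}\|u_e\|$. Comparing each group with its predecessor gives $\sum_{t\ge1}a_t^2\le\|u\|^2/s$. Define $I'_t$ and $a'_t$ in the same way for $v$.

For any coefficient vector $b$, the vector $\sum_{e\in I_t}b_eu_e$ is simple and has norm at most $a_t\|b\|$. By duality, $\sum_{e\in I_t}M(u_e,y)^2\le\delta^2a_t^2\|y\|^2$. By (F1), the groups with $t\ge1$ contribute at most $\delta\|u\|\|y\|$ to the first norm in \eqref{eq:signs}. The group $I_0$ contributes at most the same amount, because its signed sum is simple. This proves the first bound.

For the second bound, consider first the terms that involve $I_0$ or $I_0'$. They are covered by the first bound after conditioning on the signs in that group. The remaining terms equal $\epsilon^\top X\epsilon'$, where $X_{ef}=M(u_e,v_f)$ for $e\notin I_0$ and $f\notin I_0'$. The submatrix indexed by $I_t\times I'_{t'}$ has norm at most $\delta a_ta'_{t'}$ and rank at most $s$. Therefore
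\[
\|X\|\le\delta\|u\|\|v\|/s,\qquad \|X\|_F\le\delta\|u\|\|v\|/\sqrt s ,
\]
and (F1) completes the proof of \eqref{eq:signs}.

\emph{Step 2: antisymmetric vectors.} Call $u$ \emph{odd} if there is a matching on $\{1,\dots,N\}$ such that $u_i=-u_j$ on each edge $\{i,j\}$ and $u$ vanishes on unmatched indices. Let $u_e$ be the restriction of $u$ to the edge $e$. Swapping the endpoints of $e$ negates $u_e$. Composing $\pi$ with independent random swaps does not change its law, so $\pi u$ has the law of $\pi u^\epsilon$. Conditioning on $\pi$ and using \eqref{eq:signs}, we obtain
\begin{equation}\label{eq:oddconst}
\|M(\pi u,y)\|_{L_s}\le2\delta\|u\|\|y\|\qquad\text{if $u$ is odd and $y$ has equal blocks.}
\end{equation}

Now let $u=\sum_eu_e$ and $v=\sum_fv_f$ be odd, possibly for different matchings. Each edge of one matching meets at most two edges of the other. So, for every $\pi$,
\[
\sum_{e\cap f\ne\emptyset}|M(\pi u_e,\pi v_f)|\le\delta\sum_{e\cap f\neq\emptyset}\|u_e\|\|v_f\|\le2\delta\|u\|\|v\|.
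\]
Let $I$ be a uniformly random subset of $\{1,\dots,N\}$. The event $\{e\subseteq I,\ f\subseteq I^c\}$ has probability $1/16$ if $e\cap f=\emptyset$, and probability zero otherwise. Hence
\[
\sum_{e\cap f=\emptyset}M(\pi u_e,\pi v_f)=16\,\E_I\,M\Big(\pi\sum_{e\subseteq I}u_e,\ \pi\sum_{f\subseteq I^c}v_f\Big).
\]
For fixed $I$, all edges on the right are pairwise disjoint. We can swap them independently, which inserts independent signs in both sums without changing their joint law. By \eqref{eq:signs} and Minkowski's inequality,
\begin{equation}\label{eq:oddodd}
\|M(\pi u,\pi v)\|_{L_s}\le C\delta\|u\|\|v\|\qquad\text{if $u$ and $v$ are odd.}
\end{equation}

\emph{Step 3: general vectors.} The case $N=1$ is trivial, so let $N\ge2$. Write $x=y+x'$, where $y$ has equal blocks and the blocks of $x'$ sum to zero. The two parts are orthogonal. Let $\tau$ be the involution of a uniformly random matching with $\lfloor N/2\rfloor$ edges. Given that $i$ is matched, the mean of $x'_{\tau(i)}$ is $-x'_i/(N-1)$. Thus
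\[
\E_\tau(x'-\tau x')=\frac{2\lfloor N/2\rfloor}{N-1}\,x' ,
\]
and the factor on the right is at least $1$. So $x'$ is an average of odd vectors of norm at most $2\|x'\|$. Now expand
\[
M(\pi x,\pi x)=M(y,y)+2M(\pi x',y)+M(\pi x',\pi x').
\]
The hypothesis bounds the first term. Minkowski's inequality, with \eqref{eq:oddconst} and \eqref{eq:oddodd}, bounds the other two.
\end{proof}

\begin{lemma}\label{lem:net}
Fix any seed and any set of pixels, and let $\Phi$ be the set of restrictions of elements of $\S'$ to these pixels. The set of unit vectors in $\Phi$ contains a $d^{-3/2}$-net of itself of size at most $\exp(CpL\log(pd))$.
\end{lemma}

\begin{proof}
An element $x\in\S'$ depends on $2p$ weights. Fix the signs of all pre-activations before layer $l$ in both networks. The pre-activations of layer $l$ are then at most $2pd$ polynomials of degree at most $L$ in the weights. Applying (F2) layer by layer partitions the weight space into at most $(16eLpd)^{2p(L-1)}$ parts. On each part, every pixel $x_t$ is a polynomial of degree at most $L$.

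Refine each part according to the signs of the at most $3d^3$ polynomials $x_t-jd^{-2}$, for integers $|j|\le d^2$. This multiplies the number of parts by at most $(24eLd^3)^{2p}$. Two unit vectors of $\Phi$ that come from the same part differ by at most $d^{-2}$ in each coordinate, and so by at most $d^{-3/2}$ in norm. Choose one unit vector from each part that yields one. Since $L\le p$, the stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $A$ be $(4s,\delta)$-admissible, and write $M=M_A$.

\emph{Step 1: windows.} Place all the grids in the torus $(\R/m\Z)^2$, with the seed at the integer points. The values of $Uu$ on a closed unit square $i+[0,1]^2$ depend only on the values of $u$ on that square. The other operations of the decoder act pixel by pixel. Hence the output on the cell of $i$ is a function of $\w$ and of the four rows $z_{i+e}$, $e\in\{0,1\}^2$. This function is the same for every $i$.

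Give the cell of $i$ the color $i\bmod4$, so that there are $16$ colors. For a set $F$ of one or two colors, let $x_F$ be the image $x$ with all cells of other colors set to zero. Choose representatives $\kappa,\kappa'\in\Z^2$ of the colors in $F$ with $\|\kappa-\kappa'\|_\infty\le2$, taking $\kappa=\kappa'$ if $|F|=1$. Let $o$ be their coordinatewise minimum. The $N=d_1/16$ windows
\[
o+4j+\{0,1,2,3\}^2,\qquad j\in\Z_{m/4}^2,
\]
partition the seed. Window $j$ contains all the rows that determine the cells of $\kappa+4j$ and $\kappa'+4j$. Call the union of these cells block $j$.

This identifies the images supported on the colors $F$ with $E^N$, where $E=\R^{|F|R}$. Simple vectors lie in $\Sigma_{4s}\cup\mathcal P$, so Lemma \ref{lem:perm} applies to $M$. Let $\Phi(Z_1)=\{x_F:x\in\S'\}$, which is closed under scalar multiplication. If $Z_1^\pi$ is the seed with its windows permuted by $\pi$, then
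\[
\Phi(Z_1^\pi)=\pi\,\Phi(Z_1).
\]

\emph{Step 2: union bound.} Take $\pi$ uniform and independent of $Z_1$, so that $Z_1^\pi$ has the law of $Z_1$. Condition on $Z_1$, and take the net of Lemma \ref{lem:net} for $\Phi(Z_1)$. By Lemma \ref{lem:perm} and Markov's inequality, each net point $y$ satisfies $|M(\pi y,\pi y)|\le C\delta$ except with probability $e^{-s}$.

Splitting into single blocks shows that $|M(u,v)|\le\delta N\|u\|\|v\|$ on all of $E^N$. Passing from the net to all unit vectors of $\Phi(Z_1)$ therefore costs at most $2\delta Nd^{-3/2}\le2\delta$. We conclude that, with probability at least $1-\exp(CpL\log(pd)-s)$ over the seed,
\begin{equation}\label{eq:pair}
|M(x_F,x_F)|\le C\delta\|x_F\|^2\qquad\text{for all }x\in\S' .
\end{equation}

\emph{Step 3: combining colors.} There are $136$ sets $F$. By the choice of $s$, \eqref{eq:pair} holds for all of them with probability at least $1-e^{-s/2}$. Each color lies in $15$ pairs, so
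\[
M(x,x)=\sum_{|F|=2}M(x_F,x_F)-14\sum_{|F|=1}M(x_F,x_F).
\]
Hence $|\|Ax\|^2-\|x\|^2|\le29C\delta\|x\|^2$ on $\S'$. It remains to take $\delta=\alpha/(29C)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fourier}]
(a) Let $\delta$ be the RIP level. By polarization, $|M_{A_0}(u,v)|\le\delta\|u\|\|v\|$ for $u,v\in\Sigma_{4s}$. We also have
\[
M_A(u,v)=M_{A_0}(u-Pu,\,v-Pv),
\]
which vanishes if $u$ or $v$ lies in $\mathcal P$. The image $Pu$ is the average of the translates of $u$ by $4q\Z^2$. These translations preserve $\Sigma_{4s}$ and the norm. Expanding into four terms shows that $A$ is $(4s,4\delta)$-admissible, and Theorem \ref{thm:upper} applies.

(b) Take the least permitted $s$, and draw $A_0$ from the two-dimensional discrete Fourier transform as in (F3). For $A_1$, take the $16R$ normalized Fourier modes with frequencies in $\frac{2\pi}{4q}\Z^2$. They span the complexification of $\mathcal P$. The matrix $A_0(I-P)$ is $A_0$ with its rows at these frequencies set to zero. So $A$ is a Cartesian Fourier design. The failure probability is at most $e^{-s/2}+d^{-\log^3d}\le2/d$.
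\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
(a) Let $\delta=c\alpha$ and $M(u,v)=M_A(Uu,Uv)$. Take $E=\R$ and $N=d_1$. For simple $u,v$, the span of $Uu$ and $Uv$ lies in $\mathcal T_{4s}+\R\mathbf1$. Polarization and \eqref{eq:U} give $|M(u,v)|\le4\delta\|u\|\|v\|$.

Every $x\in\S'$ equals $Uu$, where $u$ is the restriction of $x$ to the pixels with even coordinates. Permuting the seed rows permutes $u$. Step 2 of the proof of Theorem \ref{thm:upper}, with single rows as windows, gives $|M_A(x,x)|\le C\delta\|u\|^2\le C\delta\|x\|^2$ on $\S'$, with the stated probability.

(b) Lemma \ref{lem:memo} below gives $\mathcal T_{s'}\subseteq\S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pgd}]
Let $f(x)=\|y-Ax\|^2$, $\gamma=\frac89$ and $\beta=\frac{10}9=1/\eta$. The function
\[
g(x)=f(x^t)+\langle\nabla f(x^t),x-x^t\rangle+\beta\|x-x^t\|^2=f(x)-\|A(x-x^t)\|^2+\beta\|x-x^t\|^2
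\]
differs from $\beta\|x-v^t\|^2$ by a constant. The REC and the assumption on Step 4 give
\[
f(x^{t+1})\le g(x^{t+1})\le g(x^*)\le\|\xi\|^2+(\beta/\gamma-1)\|A(x^t-x^*)\|^2 .
\]
Since $\beta/\gamma-1=\frac14$, we get $\|A(x^{t+1}-x^*)\|\le\frac12\|A(x^t-x^*)\|+2\|\xi\|$. Iterate this inequality and apply the REC at both ends.
\end{proof}

\subsection{Images in the range of the decoder}

The next lemma is a form of the memorization construction in \cite{Baum,BELM}.

\begin{lemma}\label{lem:memo}
Let the seed be in general position. Every $u\in\R^{d_1}$ with at most $j(k_1-1)$ nonzero entries is a linear combination of $4j$ vectors of the form $\sigma(Z_1w)$.
\end{lemma}

\begin{proof}
It suffices to treat $j=1$. Let $I$ be the support of $u$. No row outside $I$ lies in the span of the rows in $I$. So there is $w$ with $\langle z_i,w\rangle=0$ exactly when $i\in I$. For any $v$ and small $\varepsilon>0$, the vector
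\[
\sigma(Z_1(w+\varepsilon v))+\sigma(Z_1(w-\varepsilon v))
\]
equals $\varepsilon|Z_1v|$ on $I$ and $2\sigma(Z_1w)$ off $I$. Choose $v^\pm$ with $\langle z_i,v^\pm\rangle=\sigma(\pm u_i)$ for $i\in I$. For a common small $\varepsilon$, the difference of the two resulting vectors is $\varepsilon u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cascade}]
Let $H_l=\sigma(Z_lW_l)$. Then $H_{l+1}=\sigma(UH_lW_{l+1})$ for $l\le L-2$, and the output is $UH_{L-1}W_L$. Place the grids in $(\R/m\Z)^2$ as before, and let $\Gamma=J+[-1,1]^2$.

Denote the cascades by $V^{(1)},\dots,V^{(K)}$. Put $u_1^j=u$ and $u_{l+1}^j=V_l^{(j)}u_l^j$. The $l$-th upsampling enlarges a support by at most $2^{-l}$ in each coordinate. So all the vectors $u_l^j$ and $Uu_l^j$ vanish outside $\Gamma$.

We choose the weights inductively so that, for $1\le l\le L-1$, the column span of $H_l$ contains
\begin{itemize}
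\item the vectors $u_l^1,\dots,u_l^K$;
\item a vector $h_l$ that equals $1$ on $\Gamma$;
\item a vector $g_l$ that equals $2(t_1\bmod2)+6(t_2\bmod2)$ on $\Gamma$, where $(t_1,t_2)$ is the integer index of a pixel of $H_l$.
\end{itemize}
The values of $h_l$ and $g_l$ outside $\Gamma$ are unrestricted.

For $l=1$, we need three vectors, each supported on at most $s_0$ sites. By Lemma \ref{lem:memo}, $12\lfloor k_2/12\rfloor$ columns suffice.

Assume the claim for some $l\le L-2$. The set $\Gamma$ is a union of closed unit squares, so on $\Gamma$ we have $Uh_l=1$ and $Ug_l=b_1+3b_2$. Here $b_1,b_2\in\{0,1,2\}$, and $b_i=1$ exactly when coordinate $i$ of the pixel on the finer grid is odd. Thus the value of $Ug_l$ lies in $\{0,\dots,8\}$ and determines both new parities. In particular,
\[
u_{l+1}^j=f_j(Ug_l)\circ Uu_l^j\qquad\text{on }\Gamma
\]
for some function $f_j$ on $\{0,\dots,8\}$.

Choose $\varepsilon>0$ with $\varepsilon\|Uu_l^j\|_\infty<\frac12$ for all $j$. Let $H_{l+1}$ have the $9(K+1)$ columns
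\[
r_i=\sigma\big(Ug_l-(i-\tfrac12)Uh_l\big),\qquad r_i^j=\sigma\big(Ug_l-(i-\tfrac12)Uh_l+\varepsilon Uu_l^j\big),
\]
for $0\le i\le8$ and $1\le j\le K$. Set any other columns to zero.

The nine functions $x\mapsto\sigma(x-i+\frac12)$ form a triangular basis of the functions on $\{0,\dots,8\}$. So the span of the $r_i$ contains suitable $h_{l+1}$ and $g_{l+1}$. Next,
\[
r_i^j-r_i=\varepsilon\,\mathbf 1[Ug_l\ge i]\circ Uu_l^j
\]
at every pixel. On $\Gamma$ this follows from the choice of $\varepsilon$, and off $\Gamma$ both sides vanish. The nine functions $\mathbf1[x\ge i]$ also form a basis. So the column span contains $u_{l+1}^j$, which completes the induction.

Finally, $u_{L-1}^j=V^{(j)}u$, and we can choose $W_L$ with $H_{L-1}W_L=Vu$.
\end{proof}

We record how cascades generate sinusoids. Call $\omega\in\R$ \emph{regular} if $Q\omega\notin\pi\Z$. Then $\cos(h\omega)\ne0$ for $h=Q/2,Q/4,\dots,1$. Suppose that a function $\phi$ agrees on each interval $[Qi,Q(i+1)]$ with some linear combination of $e^{\pm\mathrm i\omega t}$. At odd multiples $t$ of $h$,
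\begin{equation}\label{eq:subdiv}
\phi(t)=\frac1{\cos(h\omega)}\cdot\frac{\phi(t-h)+\phi(t+h)}2 .
\end{equation}
So the operators $U_\lambda$ with $\lambda=1/\cos(h\omega)$, applied for $h=Q/2,\dots,1$, map the samples of $\phi$ on $Q\Z$ to its samples on $\Z$. Taking tensor products gives a cascade for each pair of regular frequencies.

For a vector $y$ on $\Z_{mQ}^2$, define $\hat y$ by summing over $\{0,\dots,mQ-1\}^2$. The definition of $U$ gives
\begin{equation}\label{eq:symbol}
\widehat{Uy}(\theta)=\Pi(\theta)\,\hat y(2\theta),\qquad \Pi(\theta)=(1+\cos\theta^{(1)})(1+\cos\theta^{(2)}),\qquad\theta=(\theta^{(1)},\theta^{(2)}).
\end{equation}
This holds for all $y$ when $\theta$ is Cartesian. It holds for all $\theta\in\R^2$ when $y$ is supported on $\{1,\dots,mQ-1\}^2$, since then nothing wraps around the boundary.

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
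\emph{Step 1: subspaces of $\S$.} For $r\in\Z$, put
\[
\omega_r=\frac{(r+\frac12)\pi}Q,\qquad \phi_r(t)=\cos(\omega_rt)\,\mathbf1[|t|<Q].
\]
The frequency $\omega_r$ is regular, and $\cos(\omega_rQ)=0$. So \eqref{eq:subdiv} applies to $\phi_r$, whose samples on $Q\Z$ form a unit spike. As sequences on $\Z$, these functions satisfy $\phi_r=\phi_{-1-r}=\phi_{r+2Q}$. The product-to-sum formula shows that $\phi_0,\dots,\phi_{Q-1}$ are orthogonal, each with squared norm $Q$.

Write $a=2b+1$ and $\chi(t)=\cos^{2b}(\pi t/2Q)\,\mathbf1[|t|<Q]$. For $0\le r<Q$, define
\[
\psi_r(t)=\chi(t)\cos(\omega_rt)=4^{-b}\sum_{|j|\le b}\binom{2b}{b+j}\phi_{r+j}(t).
\]
This is a convex combination of at most $a$ of the sequences $\phi_0,\dots,\phi_{Q-1}$. Hence $\|\psi_r\|^2\ge Q/a$.

Let $\ell=\min\{m/2,\lfloor\sqrt{s_0}/3\rfloor\}$ and $J=\{1,3,\dots,2\ell-1\}^2$. Then $|J+\{-1,0,1\}^2|\le9\ell^2\le s_0$. Since $s_0\ge k_1k_2/48$, we also have
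\begin{equation}\label{eq:J}
|J|\ge c\min\{k_1k_2,d_1\}.
\end{equation}
For $\mathbf r=(r_1,r_2)\in\{0,\dots,Q-1\}^2$, let $Y_{\mathbf r}$ be the real span of the translates of $\psi_{r_1}\otimes\psi_{r_2}$ by $Qi$, $i\in J$. These translates have disjoint supports inside $\{1,\dots,mQ-1\}^2$, so $\dim Y_{\mathbf r}=|J|$. Each element of $Y_{\mathbf r}$ has the form $Vu$, where $u$ is supported on $J$ and $V$ is a combination of at most $a^2$ cascades. By Lemma \ref{lem:cascade}, $UY_{\mathbf r}\subseteq\S$.

Put $\vartheta_j=2\theta_j$ and $\rho_j=|D_j\Pi(\theta_j)|^2$. By \eqref{eq:U}, \eqref{eq:symbol} and the lower REC inequality,
\begin{equation}\label{eq:lowerY}
\gamma\|y\|^2\le\sum_{j=1}^n\rho_j|\hat y(\vartheta_j)|^2\qquad\text{for all }y\in Y_{\mathbf r}.
\end{equation}
The cascade with all $\lambda_l=\mu_l=0$ shows that $Uy\in\S$ when $y$ is the unit spike at $(Q,Q)$. The upper REC inequality then gives $\sum_j\rho_j\le4\beta$. Under the alternative normalization, $|\Pi|\le4$ gives $\sum_j\rho_j\le16\beta$. We use the latter bound in both cases.

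\emph{Step 2: concentration in frequency.} On $(-Q,Q)$, the window $\chi$ is a convex combination of exponentials with frequencies at most $\nu=b\pi/Q$ in absolute value. Its $j$-th derivative there is bounded by $\nu^j$, with the convention $0^0=1$. Its derivatives of order less than $a-1$ are continuous on $\R$. So $\chi^{(a-1)}$, including its two jumps, has total variation at most
\[
2\nu^{a-1}+2Q\nu^a=2(1+b\pi)\nu^{a-1}.
\]
The $a$-th finite difference of $\chi$ is an average of shifted first differences of $\chi^{(a-1)}$. Its $\ell_1(\Z)$ norm therefore obeys the same bound. Taking Fourier transforms of sequences,
\[
|2\sin(\vartheta/2)|^a\,|\hat\chi(\vartheta)|\le2(1+b\pi)\nu^{a-1}.
\]
Let $\bar\vartheta\in[0,\pi]$ be the distance from $\vartheta\in\R$ to $2\pi\Z$, and write $\bar\vartheta=\pi\Delta/Q$. Then $|2\sin(\vartheta/2)|\ge2\Delta/Q$. Using $1+b\pi\le2a$, $b\pi/2\le a$, and the trivial bound $|\hat\chi|\le2Q$, we get
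\[
|\hat\chi(\vartheta)|\le2Q\min\{1,(a/\Delta)^a\}.
\]
Now $\hat\psi_r(\vartheta)$ is the average of the two values $\hat\chi(\vartheta\pm\omega_r)$. Both arguments are at distance at least $|\bar\vartheta-\omega_r|$ from $2\pi\Z$. With $\Delta_r(\vartheta)=Q|\bar\vartheta-\omega_r|/\pi$, it follows that
\[
\mathcal E_r(\vartheta):=\frac{|\hat\psi_r(\vartheta)|^2}{\|\psi_r\|^2}\le4aQ\min\{1,(a/\Delta_r(\vartheta))^{2a}\}.
\]
Each interval $[j,j+1)$ contains $\Delta_r(\vartheta)$ for at most two values of $r$. Comparing sums with integrals, for every integer $B\ge a$,
\begin{equation}\label{eq:tails}
\sum_r\mathcal E_r(\vartheta)\le24a^2Q,\qquad \sum_{r:\,\Delta_r(\vartheta)\ge B+1}\mathcal E_r(\vartheta)\le8aQ\,(a/B)^{2a-1}.
\end{equation}

Put $\mathcal E_{\mathbf r,j}=\mathcal E_{r_1}(\vartheta_j^{(1)})\,\mathcal E_{r_2}(\vartheta_j^{(2)})$. Write $j\sim\mathbf r$ if both $\Delta_{r_1}(\vartheta_j^{(1)})$ and $\Delta_{r_2}(\vartheta_j^{(2)})$ are less than $B+1$. For each $j$, at most $(2B+2)^2\le16B^2$ indices $\mathbf r$ satisfy $j\sim\mathbf r$. For the others, \eqref{eq:tails} gives
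\begin{equation}\label{eq:far}
\sum_{\mathbf r:\,j\not\sim\mathbf r}\mathcal E_{\mathbf r,j}\le384\,a^3Q^2(a/B)^{2a-1}.
\end{equation}

\emph{Step 3: counting dimensions.} Let
\[
Y^0_{\mathbf r}=\{y\in Y_{\mathbf r}:\hat y(\vartheta_j)=0\text{ for all }j\sim\mathbf r\}.
\]
Each complex equation removes at most two real dimensions, so
\begin{equation}\label{eq:dim}
\sum_{\mathbf r}\dim Y^0_{\mathbf r}\ge|J|Q^2-32B^2n .
\end{equation}
The sum of $|\hat y(\vartheta_j)|^2$ over an orthonormal basis of $Y_{\mathbf r}$ does not depend on the basis. Using the normalized translates, we see that it equals $|J|\mathcal E_{\mathbf r,j}$. The corresponding sum for the subspace $Y^0_{\mathbf r}$ is no larger. Summing \eqref{eq:lowerY} over an orthonormal basis of $Y^0_{\mathbf r}$ thus gives
\[
\gamma\dim Y^0_{\mathbf r}\le|J|\sum_{j:\,j\not\sim\mathbf r}\rho_j\,\mathcal E_{\mathbf r,j}.
\]
Sum over $\mathbf r$, and use \eqref{eq:far}, \eqref{eq:dim} and $\sum_j\rho_j\le16\beta$:
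\[
\gamma\big(|J|Q^2-32B^2n\big)\le6144\,\beta\,a^3(a/B)^{2a-1}\,|J|Q^2 .
\]
Take $B=\lceil C_0\,a\,(\beta/\gamma)^{1/(2a-1)}\rceil$ with $C_0=12288$. Since $C_0^{2a-1}\ge12288\,a^3$, the right side is at most $\gamma|J|Q^2/2$. Hence $n\ge|J|Q^2/(64B^2)$. The theorem follows from \eqref{eq:J} and $Q^2=R/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tones}]
Consider the $d/4$ frequencies $\omega\in\frac{2\pi}{mQ}\Z^2$, taken modulo $2\pi$. In each coordinate, at most $2Q$ of the $mQ$ values fail to be regular. So at least $(1-2/m)^2d/4$ of these frequencies have two regular coordinates.

For such an $\omega$, let $y_\omega(t)=\cos\langle\omega,t\rangle$. By \eqref{eq:subdiv}, some cascade maps $(e^{\mathrm iQ\langle\omega,i\rangle})_i$ to $(e^{\mathrm i\langle\omega,t\rangle})_t$. Cascades are real, so the same cascade maps $(\cos(Q\langle\omega,i\rangle))_i$ to $y_\omega$. Lemma \ref{lem:cascade}, with $J=\Z_m^2$ and $K=1$, shows that $Uy_\omega$ is a nonzero element of $\S$.

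By \eqref{eq:symbol}, a Cartesian measurement of $Uy_\omega$ at $\theta$ vanishes unless $2\theta\equiv\pm\omega$ modulo $2\pi$. Each row therefore detects at most two values of $\omega$. If $2n<(1-2/m)^2d/4$, some $Uy_\omega$ is annihilated.

For the second claim, the $d/4$ frequencies form $d/8+2$ classes under $\omega\mapsto-\omega$, because exactly four of them are fixed. From each class choose $\omega\in[-\pi,\pi]^2$, and measure at $\theta=\omega/2$. This frequency is Cartesian and $\Pi(\theta)\ge1$. For real $y$, the measurement of $Uy$ at $\theta$ thus determines $\hat y(\omega)$ and its conjugate $\hat y(-\omega)$. Together these measurements determine $y$.
\end{proof}

\end{document}
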